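\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\mask}{\mathfrak m}
\newcommand{\Rev}{\widehat Q}
\newcounter{tk}
\newcommand{\takeaway}[1]{\par\smallskip\noindent\stepcounter{tk}%
\fbox{\parbox{0.97\linewidth}{\small\textbf{Takeaway \thetk.} #1}}\par\smallskip}

\title{Which Noising Processes Have a Denoiser?\\
Token-Factorizing Noise, up to a Planner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
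Which noising processes have a denoiser?
When tokens are corrupted independently, the posterior marginals of the clean tokens determine the exact reverse process, and so do the cavity distributions.
We prove the converse, with a complete list of exceptions, for substitution, masking, and hybrid noise that forgets the data and has a fixed set of possible jumps.
The rates may depend on the whole sequence, and a jump may change many tokens.
For substitution noise there is no exception: a denoiser determines the reverse process only if the tokens are corrupted independently.
With a mask symbol there is exactly one kind of exception, a \emph{planner}, which adds a context-dependent null vector of the token channel to the rates and leaves the posterior unchanged.
For pure masking, planners are adaptive unmasking orders.
The cavity suffices precisely when the denoiser does.
For all other noise, every rule that turns the true denoiser into rates misses the entropy floor of the negative ELBO on almost every data distribution.
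Larger marginals are in general no remedy: for uniform resampling of adjacent pairs, and for almost every nearest-neighbor substitution noise, even all $(L-1)$-token marginals of a length-$L$ sequence are insufficient.
\end{abstract}

\section{Introduction}

A discrete diffusion model is trained to reverse a continuous-time Markov chain (CTMC) on sequences \citep{campbell}.
The reverse rates are averages over the posterior of the clean sequence, a distribution on $V^L$ points.
In practice the network outputs only $L$ distributions on $V$ tokens each.
\citet{casado} explain why nothing is lost: for token-factorizing noise the denoiser, the cavity, and the concrete score are interchangeable \emph{coordinates} of the reverse process.
They suggest extending this theory to noise with joint transitions.

There are good reasons to want such noise.
One might replace a word by another that fits its context, corrupt a phrase as a unit, or swap neighbors.
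The score describes the reversal of any such process, by definition.
The denoiser has advantages worth keeping: it is normalized, it can be trained by cross-entropy, and its size does not grow with the number of possible jumps.
This leads us to ask:
\begin{center}
\emph{For which noising processes does the denoiser determine the reverse process?}
\end{center}
Our contributions are the following.

\textbf{(i) A classification.}
Among substitution, masking, and hybrid processes, the denoiser is a coordinate if and only if the cavity is.
This happens exactly when jumps change one token at a time and the posterior is that of a token-factorizing process (Theorem~\ref{thm:main}).
Without a mask symbol, the process itself must factorize (Corollary~\ref{cor:rigid}).

\textbf{(ii) All the exceptions.}
The remaining freedom is the null space of the token channel (Theorem~\ref{thm:planner}).
Under masking, the rate of revealing a token must be the sum of a term that depends on its value and a term that depends on the visible context.
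Hybrid noise has a similar family of exact context-dependent processes.

\textbf{(iii) The cost of other noise.}
Outside this class, the true denoiser leaves a positive gap to the entropy floor for almost all data (Theorem~\ref{thm:cost}).
Arbitrarily weak local interactions can raise the order of the required marginals from $1$ to $L$ (Theorem~\ref{thm:order}).

\section{Noising processes and their coordinates}\label{sec:setup}

Let $\Y$ be a vocabulary of size $V\ge2$ and $\X=\Y^L$ the set of clean sequences.
The noisy alphabet $\A$ is $\Y$ or $\Y\cup\{\mask\}$, and we call symbols of $\Y$ \emph{visible}.
We write $(b,z^{-i})$ for the sequence $z$ with its $i$-th symbol replaced by $b$.
A noising process is a CTMC $(Z_t)_{0\le t<T}$ on $\A^L$ with generator $Q_t$, started from a data distribution $q_0$ of full support on $\X$.
Its kernel and marginals are
\[
K_t(x,z)=\P(Z_t=z\mid Z_0=x)\quad(x\in\X,\ z\in\A^L),\qquad q_t=q_0K_t .
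\]
The following holds throughout.

\begin{assumption}\label{ass}
The rates are continuous on $(0,T)$ and integrable near $0$.
The set of \emph{jumps} $y\to z$, meaning pairs $y\ne z$ with $Q_t(y,z)>0$, does not depend on $t$.
The process \emph{mixes}: as $t\uparrow T\le\infty$, every row of $K_t$ converges to one distribution $q_T$.
\end{assumption}

We have $\partial_tK_t=K_tQ_t$.
The matrix $K_t$ has rank $V^L$, because its rows belong to the fundamental solution of a linear ODE.
The support $S_z$ of the column $K_t(\cdot,z)$ consists of the clean sequences from which $z$ can be reached by jumps, so it does not depend on $t>0$.
States with $S_z$ empty are ignored.
For a jump $y\to z$ we have $S_y\subseteq S_z$, and the true reverse rate is
\begin{equation}\label{eq:rev}
\Rev_t(z,y)=Q_t(y,z)\frac{q_t(y)}{q_t(z)}
=Q_t(y,z)\,\E\big[r_t^{y,z}(Z_0)\mid Z_t=z\big],
\qquad r_t^{y,z}:=\frac{K_t(\cdot,y)}{K_t(\cdot,z)}\ \text{ on }S_z.
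\end{equation}
The \emph{denoiser} and the \emph{cavity} at position $i$ are
\[
\pi_i(c\mid z)=\P(Z_0^i=c\mid Z_t=z),\qquad
\mu_i(c\mid z^{-i})=\P(Z_0^i=c\mid Z_t^{-i}=z^{-i}).
\]

\begin{definition}[Coordinates]\label{def}
The \emph{denoiser is a coordinate} if there is a map $F$, independent of the data, such that
\[
\Rev_t(z,y)=F\big(t,z,y;\ \pi_1(\cdot\mid z),\dots,\pi_L(\cdot\mid z)\big)
\]
for every $q_0$, every $t$, and every jump $y\to z$.
The \emph{cavity is a coordinate} if, for every $t$ and every jump, there is a position $i$ such that $\Rev_t(z,y)$ is a data-independent function of $\mu_i(\cdot\mid z^{-i})$.
The \emph{order} of the process is the least $k\ge1$ for which such a map $F$ exists when it is given all $k$-token marginals of the posterior at $(t,z)$.
\end{definition}

The map $F$ may be nonlinear, may combine all positions, and may be arbitrarily expensive to compute.

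A process is \emph{token-factorizing} if the positions run independent chains, with generators $R^i_t$ and $V\times|\A|$ kernels $k^i_t$.
We denote its generator by $Q^\circ_t$ and its kernel by $K_t^\circ(x,z)=\prod_ik_t^i(x^i,z^i)$.
Both heads are coordinates of such a process \citep[Theorem~2]{casado}.
We study three much larger families, which contain uniform diffusion, masked diffusion, and GIDD \citep{gidd}, respectively.

\begin{description}[leftmargin=1.5em,itemsep=2pt]
\item[Substitution.] $\A=\Y$, every state can be reached from every other, and $q_T$ has full support.
\item[Masking.] $\A=\Y\cup\{\mask\}$, and every jump replaces one or more visible tokens by $\mask$. In every state, each visible token can be masked on its own.
\item[Hybrid.] $\A=\Y\cup\{\mask\}$. In every state, each visible token can jump on its own to every other symbol, and if $V=2$ so can each mask. Any further jumps are allowed. Finally, for some $C$ and all small $t$,
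$\P(Z_t^i=\mask\mid Z_0=x)\le C\,\P(Z_t^i=\mask\mid Z_0=x')$ for all $i,x,x'$.
\end{description}
The last condition prevents $\mask$ from acting as a second name for one token.
None of the three families assumes locality, symmetry, reversibility, or time-homogeneity.

\section{The classification}\label{sec:main}

\begin{theorem}[Processes with a denoiser]\label{thm:main}
For a substitution, masking, or hybrid process, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item The denoiser is a coordinate.
\item The cavity is a coordinate.
\item Every jump changes a single token, and there are a token-factorizing noising process and positive functions $h_t$ on $\A^L$ such that
\begin{equation}\label{eq:main}
\boxed{\;K_t(x,z)=h_t(z)\prod_{i=1}^Lk_t^i(x^i,z^i).\;}
\end{equation}
\end{enumerate}
\end{theorem}

The factor $h_t(z)$ cancels in Bayes' rule.
A process with a denoiser therefore has the same posterior as a token-factorizing one, for all data.
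It can differ only in how it moves among the noisy states.
Without a mask symbol, it cannot differ at all.

\begin{corollary}[Rigidity of substitution noise]\label{cor:rigid}
The denoiser is a coordinate of a substitution process if and only if the process is token-factorizing.
\end{corollary}

In particular, among all irreducible time-homogeneous generators on $\Y^L$, only sums of single-token generators have a denoiser.

The proof is in Apps.~\ref{app:add} and~\ref{app:main}.
By~\eqref{eq:rev}, token marginals suffice exactly when each ratio $r_t^{y,z}$ is a \emph{sum} of single-token functions.
The forward equation expresses $\partial_t\log K_t(\cdot,z)$ as a combination of these ratios.
Integrating back from the terminal time shows that $K_t(\cdot,z)$ is a \emph{product} of single-token functions whenever $q_T(z)>0$.
A positive function that is both a sum and a product depends on one token.
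Most of the remaining work shows that this token is the one that jumps, and that its factor does not depend on the noisy context.

\takeaway{For substitution noise, independent corruption is necessary for the denoiser and the cavity to describe the reverse process. If any rate depends on another token, or any jump moves two tokens, the score is the only one of the three coordinates that remains.}

\section{Planners: the freedom left by a mask}\label{sec:planner}

A mask gives the channel $k^i_t$ one more column than it has rows, and hence a one-dimensional null space.
We call a family of vectors $v_t^i(z,\cdot)\in\mathbb R^{\A}$, continuous in $t$, a \emph{planner} if
\[
\sum_{b\in\A}k_t^i(c,b)\,v_t^i(z,b)=0\qquad\text{for all }c\in\Y\text{ and all }i,z,t.
\]
Its dependence on the noisy sequence $z$ is unrestricted.

\begin{theorem}[All rates with a denoiser]\label{thm:planner}
Under the equivalent conditions of Theorem~\ref{thm:main}, there is a planner such that, for $y=(b,z^{-i})$ with $b\ne z^i$,
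\begin{align}
Q_t(y,z)&=\frac{h_t(z)}{h_t(y)}\Big[R_t^i(b,z^i)+v_t^i(z,b)\Big],\label{eq:fwd}\\
\Rev_t(z,y)&=\Big[R_t^i(b,z^i)+v_t^i(z,b)\Big]\ \E_{c\sim\pi_i(\cdot\mid z)}\left[\frac{k_t^i(c,b)}{k_t^i(c,z^i)}\right].\label{eq:bwd}
\end{align}
Conversely, take a token-factorizing process in one of the three families and a planner that vanishes outside a compact subinterval of $(0,T)$.
Suppose the bracket is positive where $R_t^i(b,z^i)>0$ and zero elsewhere.
Then there is $h_t>0$ for which~\eqref{eq:fwd} defines a process in the same family satisfying~\eqref{eq:main} and~\eqref{eq:bwd}.
It is not token-factorizing if some $v_t^i(z,b)$ with $b\neq z^i$ depends on $z^{-i}$.
\end{theorem}

The function $h_t$ solves a linear ODE in $|\A|^L$ unknowns, but it does not appear in~\eqref{eq:bwd}.
Generation needs only the planner and the denoiser of the original factorizing process.

\begin{corollary}[Masking]\label{cor:mask}
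If a masking process has a denoiser, then the rate at which a masked position $i$ is revealed as $c$ is
\[
\Rev_t\big(z,(c,z^{-i})\big)=\left[\frac{-\partial_t\alpha_t^i(c)}{1-\alpha_t^i(c)}+p_t^i(z)\right]\pi_i(c\mid z),
\]
where $\alpha^i_t(c)=k_t^i(c,c)$ and the scalar $p_t^i(z)$ does not depend on $c$.
\end{corollary}

The first term is the value-dependent schedule of \citet{shi}.
The second is a continuous-time unmasking policy of the kind used by \citet{puma}.
The corollary says that these two devices exhaust the possibilities and that they combine only by addition.
For example, the bracket cannot favor one value $c$ in one context and another value in another.

\paragraph{Hybrid noise.}
For GIDD, $k^i_t(c,\cdot)=\alpha_t\delta_c+\beta_t\big((1-\lambda)\delta_\mask+\lambda\,\mathrm{unif}(\Y)\big)$, with $\beta_t=1-\alpha_t$ and $0<\lambda<1$.
Its planners are
\[
v_t^i(z,b)=p_t^i(z)\,\beta_t(1-\lambda)\quad(b\in\Y),\qquad
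v_t^i(z,\mask)=-p_t^i(z)\,(\alpha_t+\beta_t\lambda).
\]
At a masked position, $p_t^i(z)$ adjusts the speed of unmasking.
At a visible position, it trades remasking against substitution in a fixed proportion.
Under the conditions of Theorem~\ref{thm:planner}, both adjustments may use the whole context, and the result is still the exact reversal of a Markov noising process.

\takeaway{The dependence on context that a denoiser can tolerate is the null space of the token channel. This space is zero without a mask. With a mask it allows one scalar for each position, state, and time.}

\section{The cost of other noise}\label{sec:cost}

Feed the true denoiser into a nonnegative Borel map $F$, and let $\Rev^F_t$ be the resulting rates.
With $\Phi(a,b)=a\log(a/b)-a+b$, set
\[
D(q_0,F)=\int_0^T\E_{z\sim q_t}\Big[\sum_{y\ne z}\Phi\big(\Rev_t(z,y),\Rev_t^F(z,y)\big)\Big]dt .
\]
By the Oracle Distance identity of \citet{casado}, for bounded rates with compatible supports, the negative ELBO on a time window equals $H(q_0)$, plus this integral over the window, plus two nonnegative boundary terms.
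Thus $D>0$ keeps the negative ELBO above its floor $H(q_0)$.

\begin{theorem}[All data or almost none]\label{thm:cost}
Consider any noising process for which the denoiser is not a coordinate.
Then, for every $F$, we have $D(q_0,F)>0$ for Lebesgue-almost every $q_0$.

Moreover, there is $\delta>0$, depending only on the process, with the following property.
Run $n$ independent copies side by side, and let $q_0$ be a product of $n$ distributions drawn independently and uniformly from the simplex.
Then $\E\,D(q_0,F)\ge n\delta$ for every map $F$ of all $nL$ denoisers.
\end{theorem}

The theorem concerns a head that outputs the true denoiser, which is the optimum of the cross-entropy loss.
A head of the same shape trained on the ELBO might do better, but only by learning a different object.

One could hope that noise acting on pairs of tokens needs only pair marginals.
For content-independent masking this is so.
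If fixed spans are masked at fixed rates, a jump that masks the positions $B$ has ratio proportional to $\one\{x^B=y^B\}$, and the order is the size of the largest span.
Substitution behaves differently.

\begin{theorem}[Local noise can have full order]\label{thm:order}
Consider time-homogeneous noise on $\Y^L$ with $T=\infty$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item Let $\mathcal B$ be a family of spans (sets of positions) covering all positions. Resample each $B\in\mathcal B$ uniformly from $\Y^B$ at rate $\lambda_B>0$. The order equals the number of positions in the largest connected component of the hypergraph $\mathcal B$.
\item Let $\Gamma$ be a connected graph on $L\ge2$ positions. Let token $i$ change from $a$ to $b$ at a positive rate given by a table indexed by $i$, $a$, $b$, and the tokens at the neighbors of $i$. For Lebesgue-almost every table, the order is $L$.
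\end{enumerate}
\end{theorem}

\takeaway{Uniform diffusion has order $1$. If adjacent pairs are also resampled, at any positive rate, the order becomes $L$. Masking the same pairs gives order $2$.}

\section{Related work}

That token marginals suffice for factorizing noise goes back to \citet{campbell}.
The cavity appears in \citet{sun}.
Its ELBO optimality and its conversions are due to \citet{gourevitch} for uniform noise and to \citet{casado} for all factorizing noise.
These works prove sufficiency, and we know of no earlier converse.
\citet{webb} use distributions with equal marginals to show limits of parallel decoding, and Lemma~\ref{lem:crit} rests on the same elementary idea.
Their error comes from taking a finite step, whereas ours is present in continuous time.

The closest work on the exceptions is \citet{puma}.
They observe that revealing tokens by a policy that sees only the visible context gives a kernel of the form~\eqref{eq:main}, and so preserves the posterior.
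\citet{peng} derive an ELBO for such policies.
In statistics these mechanisms are the randomized monotone missingness of \citet{robins}, a case of data missing at random \citep{rubin}.
What we add is necessity, the additive law of Corollary~\ref{cor:mask}, and the extension to hybrid noise.
Context-dependent forward dynamics have been used for text by \citet{kathuria}.
Learned forward processes whose transitions consult the clean sequence \citep{bartosh,hong} need not be Markov in $Z_t$ and lie outside our setting.

Reweighting a posterior by affine functions is the basis of the linear-tilt localization schemes of \citet{chen}.
In those terms, we determine when such a scheme reverses a Markov noise in our three families.
The proofs borrow the Markovian projection \citep{gyongy} and a tree version of the East model \citep{east}.

\section{Conclusion}

In the three families studied here, a noising process has a denoiser exactly when it is token-factorizing up to a planner.
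Any other dependence between tokens requires a different head, such as the score.
App.~\ref{app:sharp} shows that neither mixing nor the fixed set of jumps can be dropped from the hypotheses.

Our results concern exact rates computed from one evaluation of the head, at the current state.
They do not cover rules that evaluate it at several states, or noisy states that carry side information.
We also have not determined how $\delta$ in Theorem~\ref{thm:cost} scales with the strength of an interaction, which would decide when a denoiser remains a useful approximation.

\appendix
\numberwithin{equation}{section}

\section{Additive likelihood ratios}\label{app:add}

A function on a subset of $\X$ has \emph{degree at most $k$} if it is a sum of functions of at most $k$ tokens each.
It is \emph{additive} if it has degree at most $1$.
These functions form finite-dimensional, hence closed, linear spaces.

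\begin{lemma}[Criterion]\label{lem:crit}
Fix $t$ and a jump $y\to z$.
The rate $\Rev_t(z,y)$ is a data-independent function of the $k$-token posterior marginals if and only if $r_t^{y,z}$ has degree at most $k$ on $S_z$.
Otherwise, any Borel function of these marginals equals $\Rev_t(z,y)$ only on a Lebesgue-null set of $q_0$.
\end{lemma}

\begin{proof}
If $r=r_t^{y,z}$ has degree at most $k$, then~\eqref{eq:rev} is linear in the marginals.
If not, there is a vector $\nu$ on $S_z$, orthogonal to all functions of degree at most $k$, with $\langle\nu,r\rangle\ne0$.
The map from $q_0$ to the posterior $p\propto q_0\,K_t(\cdot,z)$ is a smooth submersion onto the open simplex on $S_z$.
Along each segment $p+s\nu$ in that simplex, the marginals are constant and the rate is strictly monotone.
A function of the marginals is therefore correct at no more than one point of each segment.
By Fubini's theorem, a Borel function is correct on a null set of posteriors, and the preimage of this set under a submersion is null.
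\end{proof}

\begin{lemma}\label{lem:add}
Let $f$ be additive on a product set.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item If $f>0$ and either $\log f$ or $1/f$ is additive, then $f$ depends on at most one token.
\item If $\psi f$ is additive for a nonconstant function $\psi$ of $x^i$, then $f$ is a function of $x^i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $f$ depends on two tokens, then on some rectangle in those tokens it takes the values $u,u+a,u+b,u+a+b$ with $a,b>0$.
For strictly convex $g$, the mixed difference $g(u+a+b)-g(u+a)-g(u+b)+g(u)$ is positive, so $g\circ f$ is not additive.
Apply this to $g(u)=-\log u$ and $g(u)=1/u$.

(ii) Write $f(x)=f_1(x^i)+f_2(x^{-i})$.
The mixed difference of $\psi f$ on $\{a,b\}\times\{w,w'\}$ is $(\psi(a)-\psi(b))(f_2(w)-f_2(w'))$.
It must vanish, so $f_2$ is constant.
\end{proof}

Dividing the forward equation by $K_t(\cdot,z)$ gives, on $S_z$,
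\begin{equation}\label{eq:log}
\partial_t\log K_t(\cdot,z)=Q_t(z,z)+\sum_{y:\,y\to z}Q_t(y,z)\,r_t^{y,z}.
\end{equation}

\begin{lemma}[Terminal columns]\label{lem:term}
If the order is at most $k$ and $q_T(z)>0$, then $S_z=\X$ and $\log K_t(\cdot,z)$ has degree at most $k$ for every $t\in(0,T)$.
\end{lemma}

\begin{proof}
For every $x$ we have $K_u(x,z)\to q_T(z)>0$ as $u\uparrow T$, so $S_z=\X$.
By Lemma~\ref{lem:crit} and~\eqref{eq:log}, $\log K_u(\cdot,z)-\log K_t(\cdot,z)$ has degree at most $k$.
As $u\uparrow T$, its first term tends to a constant.
\end{proof}

\section{Proof of the classification}\label{app:main}

Through App.~\ref{app:construct} we assume (a), so that all ratios $r_t^{y,z}$ are additive.
We first show that, for each fixed $t$,
\begin{equation}\label{eq:prod}
K_t(x,z)=h(z)\prod_i\phi_i(x^i,z^i)\qquad\text{for some }h>0\text{ and }\phi_i\ge0.
\end{equation}

\subsection{Lines}

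In the substitution and hybrid families all entries of $K_t$ are positive.
A \emph{line in direction $i$} is a set $\{(a,w):a\in\A\}$, where the context $w$ fixes all other positions.
The \emph{ratio} of two states is the quotient of their columns in $K_t$.
Call $t$ \emph{good} if, for every $i$, the ratio of any two states on a line in direction $i$ is a function of $x^i$.

\begin{lemma}\label{lem:good}
If $t$ is good, then~\eqref{eq:prod} holds at $t$.
\end{lemma}

\begin{proof}
Fix $x_*\in\X$ and put $\ell_z(x)=\log K_t(x,z)-\log K_t(x_*,z)$.
Take four states forming a rectangle in positions $i\ne j$.
The alternating sum of their functions $\ell_z$ is a function of $x^i$ alone, and also a function of $x^j$ alone.
It vanishes at $x_*$, so it is zero.
Hence, in direction $i$, the function $\ell_{(b,w)}-\ell_{(a,w)}$ does not depend on $w$.
Choose $z_*$ with $q_T(z_*)>0$ and change it into $z$ one position at a time.
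This gives $\ell_z(x)=\ell_{z_*}(x)+\sum_i\psi_i(x^i,z^i)$ for some functions $\psi_i$.
By Lemma~\ref{lem:term}, $\ell_{z_*}$ is additive, and exponentiating gives~\eqref{eq:prod}.
\end{proof}

\subsection{Substitution noise}

\emph{Each jump changes one token, and its ratio depends on that token.}
Let $y\to z$ be a jump.
By Lemma~\ref{lem:term}, all columns of $K_t$ are products, so $\log r_t^{y,z}$ is additive.
By Lemma~\ref{lem:add}(i), $r_t^{y,z}$ depends on at most one token.
It is not constant, since $K_t$ is square and invertible.
The sets $\{t:r_t^{y,z}\text{ depends on }x^i\}$, for $1\le i\le L$, are thus open and disjoint and cover $(0,T)$.
So a single position $i$ serves for all $t$.

Take $t$ so small that $K_t(x,x)>1/2$ for all $x$.
Then the products $K_t(\cdot,y)$ and $K_t(\cdot,z)$ have the unique maximizers $y$ and $z$.
Their factors at each position $j\ne i$ are proportional, so $y^j=z^j$.

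\emph{Each line is connected by its own jumps.}
Fix a line in direction $i$ with context $w$, and let $u_t(c,a)=K_t((c,w),(a,w))$.
Write $z=(a,w)$.
If $y\to z$ comes from outside the line, then $r_t^{y,z}$ does not depend on $x^i$, so $r_t^{y,z}((c,w))=r_t^{y,z}(z)$.
The forward equation therefore closes on the line:
\[
\partial_tu_t(c,a)=\sum_{b\ne a}u_t(c,b)\,Q_t\big((b,w),(a,w)\big)+\kappa_t(a)\,u_t(c,a),
\qquad u_0=I,
\]
where $\kappa_t(a)=Q_t(z,z)+\sum_yQ_t(y,z)\,r_t^{y,z}(z)$ and the sum is over jumps from outside the line.
For small $t$ we have $r_t^{y,z}(z)=K_t(z,y)/K_t(z,z)<1$, so $\kappa_t$ is integrable near $0$.
By uniqueness for linear ODEs, $u_t(c,a)=0$ unless $(a,w)$ can be reached from $(c,w)$ within the line.
But $u_t(c,a)>0$.

The ratio of two states on the line is now a product of ratios of jumps in direction $i$, each a function of $x^i$.
Every $t$ is therefore good, and~\eqref{eq:prod} follows.

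\subsection{Hybrid noise}

Put $\A_0=\Y$ if $V\ge3$ and $\A_0=\A$ if $V=2$.
On each line, a state whose symbol is in $\A_0$ can jump to all the others.
We use the following observation.

\begin{quote}
$(*)$ If, on a line in direction $i$, the ratio $\psi$ of two states with symbols $a,b\in\A_0$ varies with $x^i$, then all ratios on the line are functions of $x^i$.
\end{quote}
Indeed, $\psi$ and $1/\psi$ are additive, so $\psi$ is a nonconstant function of $x^i$ by Lemma~\ref{lem:add}(i).
For any third symbol $c$, let $f$ be the ratio of the state with $b$ to the state with $c$.
Both $f$ and $\psi f$ are ratios of jumps and hence additive.
Lemma~\ref{lem:add}(ii) shows that $f$ is a function of $x^i$, which proves $(*)$.

The good times form a closed subset of $(0,T)$, by continuity.
We show that this set is also nonempty and open, so that~\eqref{eq:prod} holds for all $t$.

\emph{Nonempty.}
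Take $t$ with $K_t(x,x)>1/2$ for all $x\in\X$.
We claim that on every line, in direction $i$ say, the ratio of any two states with distinct visible symbols varies with $x^i$.
By $(*)$, this makes $t$ good.
We use induction on the number of masks in the context.
If there are none, the two states $y,z$ are clean, and $r_t^{y,z}(y)>1>r_t^{y,z}(z)$.
Otherwise let position $j$ of the context be masked, and choose $c\in\Y$.
Writing $K_{ac}$ for the column with symbols $a,c$ at positions $i,j$, we have
\[
\frac{K_{a\mask}}{K_{b\mask}}=\frac{K_{ac}}{K_{bc}}\cdot\frac{K_{a\mask}}{K_{ac}}\cdot\frac{K_{bc}}{K_{b\mask}}.
\]
The three ratios on the right lie on lines whose contexts have one mask fewer.
By induction and $(*)$, the first is a nonconstant function of $x^i$ and the others are functions of $x^j$.
The claim follows.

\emph{Open.}
At a good time,~\eqref{eq:prod} and $\operatorname{rank}K_t=V^L$ force each $V\times(V+1)$ matrix $\phi_i$ to have rank $V$.
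Its columns indexed by $\A_0$ then have rank at least $2$, so two of them are not proportional.
Thus the hypothesis of $(*)$ holds on every line.
There are finitely many lines and this hypothesis is open in $t$, so all nearby times are good.

\subsection{Masking noise}

Here $S_z$ is the product set of clean sequences that agree with the visible tokens of $z$.
Suppose that $y\to z$ masks the positions $B$.
Then $r=r_t^{y,z}$ is positive exactly where $x^B=y^B$.
For $i\in B$ we have $\one\{x^i=y^i\}\,r=r$, so $r$ is a function of $x^i$ by Lemma~\ref{lem:add}(ii).
It follows that $B=\{i\}$ and that $r$ is a positive multiple of $\one\{x^i=y^i\}$.

Let $z_*$ be the fully masked state.
Masking the visible tokens of $z$ one at a time gives
\[
K_t(x,z)=h(z)\,K_t(x,z_*)\prod_{i:\,z^i\ne\mask}\one\{x^i=z^i\},\qquad h(z)>0.
\]
The state $z_*$ is reachable and absorbing, so $q_T(z_*)>0$.
Its column is a product by Lemma~\ref{lem:term}, which proves~\eqref{eq:prod}.

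\subsection{Constructing the factorizing process}\label{app:construct}

Fix $x_*\in\X$ and define
\[
k_t^i(c,a):=\P\big(Z_t^i=a\mid Z_0=(c,x_*^{-i})\big).
\]
Summing~\eqref{eq:prod} over $z^{-i}$ shows that $k_t^i(c,a)$ equals $\phi_i(c,a)$ times a positive number that does not depend on $c$.
Absorbing these numbers into $h$ gives~\eqref{eq:main}.
The resulting $h_t$ is $C^1$ on $(0,T)$, as a quotient of positive $C^1$ functions.

By~\eqref{eq:main},
\[
K_t\big((c,x_*^{-i}),(b,w)\big)=k_t^i(c,b)\,\eta_t(w\mid b),\qquad
\eta_t(w\mid b):=h_t(b,w)\prod_{j\ne i}k_t^j(x_*^j,w^j).
\]
Summing over $w$, with $c$ chosen so that $k_t^i(c,b)>0$, shows that $\eta_t(\cdot\mid b)$ is a probability distribution.
It does not depend on $c$, and its support does not depend on $t$.
Set
\[
R_t^i(b,a):=\sum_w\eta_t(w\mid b)\sum_{z:\,z^i=a}Q_t\big((b,w),z\big).
\]
This is a generator with a fixed set of jumps, continuous on $(0,T)$ and integrable near $0$.
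Summing the forward equation over $\{z:z^i=a\}$ gives $\partial_tk_t^i=k_t^iR_t^i$, with $k_0^i(c,\cdot)=\delta_c$.
The rows of $k_t^i$ converge to the $i$-th marginal of $q_T$.
So the $k_t^i$ are the kernels of a token-factorizing noising process.

It remains to exclude multi-token jumps in the hybrid family.
For distinct visible $a,c$, we have $k_t^i(c,a)/k_t^i(a,a)\to0$ and $k_t^i(c,c)/k_t^i(a,c)\to\infty$ as $t\downarrow0$, while $k_t^i(c,\mask)/k_t^i(a,\mask)\ge1/C$.
For small $t$, no two columns of $k_t^i$ are therefore proportional.
By~\eqref{eq:main}, a jump changing several tokens would have a ratio that is a positive product with at least two nonconstant factors.
This contradicts Lemma~\ref{lem:add}(i) and completes the proof of (a)$\Rightarrow$(c).

\subsection{The cavity}

\begin{proof}[Proof of \textup{(c)$\Rightarrow$(b)}]
Let $\mu_i^\circ$ be the cavity of the factorizing process.
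By~\eqref{eq:main},
\[
\mu_i(c\mid z^{-i})\ \propto\ \mu_i^\circ(c\mid z^{-i})\sum_ah_t(a,z^{-i})\,k_t^i(c,a).
\]
The sum is positive and does not depend on the data, so $\mu_i$ determines $\mu_i^\circ$.
For a jump $y\to z$ at position $i$,
\[
\frac{q_t(y)}{q_t(z)}=\frac{h_t(y)}{h_t(z)}\cdot
\frac{\sum_c\mu_i^\circ(c\mid z^{-i})\,k_t^i(c,y^i)}{\sum_c\mu_i^\circ(c\mid z^{-i})\,k_t^i(c,z^i)},
\]
which determines the rate by~\eqref{eq:rev}.
\end{proof}

\begin{proof}[Proof of \textup{(b)$\Rightarrow$(a)}]
Fix $t$ and a jump $y\to z$, with columns $K_y,K_z$, and let $i$ be the position given by (b).
If the columns are linearly dependent, then $r_t^{y,z}$ is constant.
Suppose they are independent.
Put $G(x)=\P(Z_t^{-i}=z^{-i}\mid Z_0=x)$, and let $W$ be the space of functions of the form $f(x^i)\,G(x)$.
The cavity depends on $q_0$ only through its inner products with $W$.
Both the cavity and the quotient $\langle q_0,K_y\rangle/\langle q_0,K_z\rangle$ are unchanged by rescaling $q_0$, so we may let $q_0$ range over all positive vectors.
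By (b), the derivative of the quotient along any $\nu\perp W$ vanishes for all such $q_0$.
This says that $\langle\nu,K_y\rangle K_z=\langle\nu,K_z\rangle K_y$, and independence forces both coefficients to vanish.
Hence $K_y,K_z\in W$, and $r_t^{y,z}$ is a function of $x^i$.
Lemma~\ref{lem:crit} gives (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
Under (a), summing~\eqref{eq:main} over $z$ gives $K_t^\circ h_t=\one=K_t^\circ\one$.
Since $K_t^\circ$ is square and invertible, $h_t=\one$.
Thus $K_t=K_t^\circ$ and $Q_t=K_t^{-1}\partial_tK_t=Q_t^\circ$.
Conversely, a factorizing process satisfies (c).
\end{proof}

\section{Planners}

\begin{proof}[Proof of Theorem~\ref{thm:planner}]
For $b\ne z^i$, define $v_t^i(z,b)$ by~\eqref{eq:fwd}.
Then~\eqref{eq:bwd} follows from~\eqref{eq:rev} and~\eqref{eq:main}.
Subtract~\eqref{eq:log} for $K_t^\circ$ from~\eqref{eq:log} for $K_t$.
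For $x\in S_z$ this gives
\[
\sum_if_i(x^i)=\partial_t\log h_t(z)-Q_t(z,z)+Q_t^\circ(z,z),
\qquad f_i(c):=\sum_{b\ne z^i}v_t^i(z,b)\frac{k_t^i(c,b)}{k_t^i(c,z^i)}.
\]
The right side of the first equation does not depend on $x$, and $S_z$ is a product set.
So each $f_i$ is constant on $\{c:k_t^i(c,z^i)>0\}$.
Define $v_t^i(z,z^i)$ as minus this constant.
The planner equation then holds for those $c$.
Other values of $c$ occur only in the masking family with $z^i$ visible.
There neither process can jump into the symbol $z^i$, so $v_t^i(z,\cdot)=0$.

For the converse, set
\[
N_t(y,z)=\sum_i\one\{y^{-i}=z^{-i}\}\,v_t^i(z,y^i),\qquad M_t=Q_t^\circ+N_t.
\]
The planner equation gives $K_t^\circ N_t=0$, so $\partial_tK_t^\circ=K_t^\circ M_t$.
Solve $\partial_th_t=-M_th_t$ backward in time, starting from the solution $h_t=\one$ near $T$, where $N_t=0$.
The matrix $M_t$ is integrable near $0$ and nonnegative off the diagonal.
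Hence $h_t$ is continuous and positive on $[0,T)$.
With $H_t=\operatorname{diag}(h_t)$, define
\[
Q_t=H_t^{-1}M_tH_t+H_t^{-1}\partial_tH_t .
\]
Its rows sum to zero, and its off-diagonal entries are those of~\eqref{eq:fwd}.
Moreover,
\[
\partial_t(K_t^\circ H_t)=K_t^\circ H_tQ_t,\qquad \partial_t(K_t^\circ h_t)=0.
\]
The second identity gives $K_t^\circ h_t=\one$ for all $t$, and so $h_0=1$ on $\X$.
By the first, $K_t^\circ H_t$ is the kernel of $Q_t$.

The new process has the same jumps as the old one and the same kernel near $T$.
Since $h_t$ is bounded above and away from zero, it belongs to the same family.
Given $Z_0=x$, its reverse rate is the bracket in~\eqref{eq:fwd} times $k_t^i(x^i,b)/k_t^i(x^i,z^i)$.
For a token-factorizing process this rate cannot depend on $z^{-i}$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mask}]
Write $\alpha=\alpha_t^i$.
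The only jumps of $R_t^i$ go to $\mask$, so $k_t^i(c,\mask)=1-\alpha(c)$ and $R_t^i(c,\mask)=-\partial_t\alpha(c)/\alpha(c)$.
The null vectors of $k_t^i$ are given by $v(c)=p\,(1-\alpha(c))/\alpha(c)$ and $v(\mask)=-p$, for $p\in\mathbb R$.
The expectation in~\eqref{eq:bwd}, for revealing $c$, equals $\pi_i(c\mid z)\,\alpha(c)/(1-\alpha(c))$.
Multiplying gives the formula.
\end{proof}

\section{The cost of other noise}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
By Lemma~\ref{lem:crit}, some $r_t^{y,z}$ is not additive.
By continuity this persists for $t$ in an interval $J$.
For each $t\in J$, the same lemma gives $\Rev_t^F(z,y)\ne\Rev_t(z,y)$ for almost every $q_0$.
By Fubini's theorem, for almost every $q_0$ the rates differ for almost every $t\in J$.
Since $q_t(z)>0$ and $\Phi(a,b)>0$ for $a\ne b$, we obtain $D(q_0,F)>0$.

Now draw $q_0$ uniformly, $t$ from any positive density, and $Z_t\sim q_t$.
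Let $\bar F$ be a Borel version of the conditional mean of $\Rev_t(Z_t,y)$ given $t$, $Z_t$, and the denoisers at $Z_t$.
For fixed $t$ the true rates are bounded, by~\eqref{eq:rev}.
The conditional mean minimizes the expected Bregman divergence $\Phi$ among all predictors with the same information \citep{banerjee}.
So $\bar F$ minimizes the expected integrand of $D$ for almost every $t$.
By the first part, $\delta:=\min\{1,\E\,D(q_0,\bar F)\}$ is positive.

For $n$ copies, the pairs consisting of a block's data distribution and its noisy state are independent given $t$.
The denoisers and the true reverse rates of a block are functions of its own pair.
Conditioning on the other blocks therefore leaves the conditional mean unchanged, and each block contributes at least $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Both processes are irreducible, so $q_T>0$.
Name two tokens $0$ and $1$, write $\mathbf 0=(0,\dots,0)$, and set
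\[
\Delta f=\sum_{x\in\{0,1\}^L}(-1)^{x^1+\dots+x^L}f(x).
\]
This functional vanishes on every function that ignores some token, and hence on all functions of degree at most $L-1$.
By Lemma~\ref{lem:term}, the order is $L$ as soon as $\Delta\log K_t(\cdot,\mathbf 0)\ne0$ for some $t$.

\emph{(i)}
The connected components evolve independently, and the ratio of a jump is its ratio within its own component.
It therefore suffices to treat a connected hypergraph on $[L]=\{1,\dots,L\}$.
For $I\subseteq[L]$ put
\[
s_I(x)=\prod_{i\in I}\big(V\one\{x^i=0\}-1\big),\qquad
\Lambda(I)=\sum_{B:\,B\cap I\ne\emptyset}\lambda_B .
\]
Averaging over the positions in $B$ annihilates $s_I$ if $B$ meets $I$, and fixes it otherwise.
Thus $Qs_I=-\Lambda(I)s_I$.
Since $\one\{x=\mathbf 0\}=V^{-L}\sum_Is_I(x)$,
\[
K_t(\cdot,\mathbf 0)=V^{-L}(1+u_t),\qquad u_t=\sum_{I\ne\emptyset}e^{-t\Lambda(I)}s_I .
\]
Let $\lambda=\min_B\lambda_B$, so that $u_t=O(e^{-\lambda t})$, and expand $\log(1+u_t)$ for large $t$.
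The linear term contributes $\Delta u_t=V^Le^{-t\Lambda([L])}$.

A product $s_{I_1}\cdots s_{I_m}$ with $m\ge2$ survives $\Delta$ only if the nonempty sets $I_1,\dots,I_m$ cover $[L]$.
In that case every span meets one of them, and some span meets two.
Indeed, if two of the sets overlap, take a span through a common position.
If they form a partition, such a span exists by connectedness.
Hence $\sum_j\Lambda(I_j)\ge\Lambda([L])+\lambda$.
Truncating the series at a fixed degree above $\Lambda([L])/\lambda$ leaves a remainder $o(e^{-t\Lambda([L])})$.
Therefore
\[
\Delta\log K_t(\cdot,\mathbf 0)=V^Le^{-t\Lambda([L])}(1+o(1)),
\]
which is nonzero for large $t$.

\emph{(ii)}
Choose a rooted spanning tree of $\Gamma$, and consider the following table on the boundary of the positive orthant.
The root changes to each other token at rate $1$.
Any other position does so at rate $1$ while its parent equals $1$, and is frozen otherwise.

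We compute the least number $d(x)$ of jumps from $x\in\{0,1\}^L$ to $\mathbf 0$.
A position that ever equals $1$ must later change, so its parent must equal $1$ at some time.
Thus each initial $1$ changes at least once, and each initial $0$ with a descendant initially equal to $1$ changes at least twice.
This count is attained by switching those zeros on from the top down and then switching everything off from the bottom up.
With $T_j$ the subtree rooted at $j$,
\[
d(x)=\sum_jx^j+2\sum_j\Big[(1-x^j)-\prod_{l\in T_j}(1-x^l)\Big].
\]
Only the product for the root involves all positions, so $\Delta d=-2$.
As $t\downarrow0$ we have $\log K_t(x,\mathbf 0)=d(x)\log t+O(1)$.
Hence $\Delta\log K_{t_0}(\cdot,\mathbf 0)\ne0$ for some $t_0$.

As a function of the table, $\Delta\log K_{t_0}(\cdot,\mathbf 0)$ is real-analytic on the open positive orthant and continuous at this boundary table.
It is therefore not identically zero, and its zero set has measure zero.
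\end{proof}

\section{Why the assumptions are needed}\label{app:sharp}

\paragraph{Mixing.}
Let $Q^\circ$ be time-homogeneous uniform noise, let $T<\infty$, and let $f>0$ be a function on $\X$ that is not a product.
Put $h_t=e^{(T-t)Q^\circ}f$.
The Doob transform with off-diagonal rates $Q^\circ(y,z)\,h_t(z)/h_t(y)$ is not token-factorizing.
Its kernel is $h_t(z)K_t^\circ(x,z)/h_0(x)$, so each jump ratio depends on one token and the denoiser is a coordinate.
This process does not mix.
The construction parallels the drifts of \citet{benes} in nonlinear filtering.

\paragraph{A fixed set of jumps.}
Let $L=2$.
Until time $1$, freeze the first token and apply uniform noise to the second, on a clock that depends on the first token.
Choose the clocks to agree at time $1$, and afterwards run uniform diffusion on both tokens.
Before time $1$, the first token is known on $S_z$, so each jump ratio depends on $x^2$ alone.
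After time $1$, the kernel factorizes.
This process mixes and has a denoiser, but it is not token-factorizing.

\end{document}
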